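\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\def\kk{\mathbb{K}}
\def\LL{\mathbb{L}}
\def\II{\mathbb{I}}
\def\Pc{\mathcal{P}}
\def\Oc{\mathcal{O}}
\def\ab{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\cb{\mathbf{c}}
\def\db{\mathbf{d}}
\def\eb{\mathbf{e}}
\def\fb{\mathbf{f}}
\def\eps{\varepsilon}
\def\tr{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{The size of low-degree inversion formulas\\
for Toeplitz-block-Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

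\begin{document}
\maketitle

\begin{abstract}
The inverse of a Toeplitz matrix of order $n$ is a fixed quadratic function of
$\Oc(n)$ generators, which can be read off two syzygies. We determine what
becomes of this property for Toeplitz-block-Toeplitz matrices with $n\times n$
blocks of order $m\le n$, over an infinite field. For $1\le d\le\log_2m$, a
polynomial map of degree $d$ whose image contains all their inverses needs
$\Omega(d\,m^{2/d}\,mn)$ generators, however these are computed. This bound is
attained, up to an absolute constant, when $d$ is even or $m=n$. For $m=n$ and
$N=n^2$, the optimal number of generators in this range of degrees is thus
$\Theta(d\,N^{1+1/d})$.

In particular the block Gohberg--Semencul formula, which ignores the structure
of the blocks, is optimal up to a constant factor among quadratic formulas. The
lower bound comes from an explicit family of bivariate Bezoutians, and the upper
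bound from syzygies of increasing degrees.
\end{abstract}

\section{Introduction}
A structured matrix is described by far fewer numbers than it has entries, and
one would like an equally simple description of its inverse. For a Toeplitz
matrix of order $n$, the formula of Gohberg and Semencul \cite{GS} and its
variants \cite{HR} provide one: the inverse is a sum of two products of
triangular Toeplitz matrices. Its entries are therefore quadratic polynomials in
$\Oc(n)$ numbers, called generators. Once the generators are known, a linear
system is solved with a bounded number of polynomial multiplications.

This formula has several interpretations in terms of polynomials. The inverse of
a Hankel matrix is a Bezoutian \cite{La}. Khalil, Mourrain and Schatzman
\cite{KMS} identify the generators with a basis of a module of syzygies, and
obtain the solution of $T\,u=g$ by one Euclidean division. They also attach a
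module of bivariate syzygies to a Toeplitz-block-Toeplitz (TBT) matrix, and
leave open the extension of their method to this case. In \cite{KMS2} they
propose to relate this module to decompositions of Gohberg--Semencul type.

Less is known for two levels. Consider a TBT matrix with $n\times n$ blocks of
order $m$. The two levels can be exchanged, so we assume $m\le n$, and we put
$N=mn$. If the structure of the blocks is forgotten, the block version of the
Gohberg--Semencul formula, due to Gohberg and Heinig \cite{GH}, is quadratic and
has $\Oc(m^2n)$ generators. The algorithm of Wax and Kailath \cite{WK} uses the
second level to save a constant factor. Koyuncu and Woerdeman \cite{KW} give a
two-variable Gohberg--Semencul formula for symbols of a special form. Sakhnovich
\cite{Sa} recovers the inverse of any invertible TBT matrix from $4mn$ numbers,
but through the inverse of a matrix pencil of order $2(m+n)$. We know of no
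published lower bound on the number of generators other than the dimension
$(2m-1)(2n-1)$ of the space of TBT matrices.

In this paper we allow any formula that is polynomial of degree at most $d$ in
the generators, and any dependence of the generators on the matrix. Let
$s_d(m,n)$ be the least possible number of generators. We show that, over an
infinite field and for $1\le d\le\log_2m$,
$$
s_d(m,n)=\Omega\bigl(d\,m^{2/d}N\bigr),
\qquad\text{and}\qquad
s_d(m,n)=\Theta\bigl(d\,m^{2/d}N\bigr)\ \text{ if $d$ is even or $m=n$},
$$
with absolute constants. For $d=2$, the second Toeplitz level thus saves at most
a constant factor. For $m=n$, formulas of degree $2,3,4,\dots$ need
$N^{3/2},N^{4/3},N^{5/4},\dots$ generators up to constant factors, and this many
suffice. It follows that for $m=n$ no choice of syzygies, or of any other
precomputed data, gives a quasi-linear solver with a bounded number of
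successive multiplications by precomputed polynomials, as the division of
\cite{KMS} does in one variable.

The lower bound uses the dimension count of Shoup and Smolensky \cite{SS}, in the
form of Raz's elusive functions \cite{Ra}; see also \cite{KV}. This method needs
many linearly independent products of entries of $T^{-1}$, and our main task is
to produce them. We parametrize inverses by matrices $A(x)+B(y)$, which is a
variant of Sakhnovich's description \cite{Sa}, and we degenerate these matrices
so that the inverse displays about $m$ independent permutations, or more
generally ordered partitions. For the upper bound we store relations at a
geometric sequence of degrees. This idea appears, for bivariate ideals and under
genericity assumptions, in the work of van der Hoeven and Larrieu \cite{HL} and
of Neiger, Rosenkilde and Solomatov \cite{NRS}. Here a covering argument makes
it work for every invertible TBT matrix.

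Section 2 defines inversion formulas and recalls the case of one level. Section
3 contains the two bounds and their consequences.

Throughout, $\kk$ is an infinite field and
$E=\{0,\dots,m-1\}\times\{0,\dots,n-1\}$. We write $\Pc_{k,l}$ for the space of
polynomials of degree $<k$ in $x$ and $<l$ in $y$, and we identify a polynomial
with its vector of coefficients. A prime denotes the substitution of $(x',y')$
for $(x,y)$, never a derivative. A matrix $R=(R_{\alpha\beta})$ indexed by
exponents is identified with the polynomial
$$
R(x,y,x',y')=\sum_{\alpha,\beta}R_{\alpha\beta}\,
x^{\alpha_1}y^{\alpha_2}\,x'^{\beta_1}y'^{\beta_2}.
$$
Its rank is the least number of products $f(x,y)\,g(x',y')$ whose sum is $R$.

\section{Univariate case}
We first make precise what is meant by a formula.

\begin{definition}
Let $\mathcal{T}$ be a set of $N\times N$ matrices over $\kk$. An
\emph{inversion formula of degree $d$ and size $s$} for $\mathcal{T}$ is a map
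$\Phi:\kk^s\to\kk^{N\times N}$, whose entries are polynomials of total degree at
most $d$, such that for every invertible $T\in\mathcal{T}$ there exists
$\gamma\in\kk^s$ with $\Phi(\gamma)=T^{-1}$. The coordinates of $\gamma$ are the
\emph{generators}.
\end{definition}

Nothing is assumed on the way $\gamma$ depends on $T$, nor on the cost of
evaluating $\Phi$. In particular, fixed linear operations such as truncations,
permutations and Fourier transforms are free.

In this section only the variable $y$ carries a structure. We consider matrices
indexed by $E$, where the second coordinate gives the position of the block, and
the blocks are arbitrary.

\begin{problem}
Find an inversion formula of degree $2$ for the block Toeplitz matrices with
$n\times n$ blocks of order $m$.
\end{problem}

Reversing the order of the columns turns a block Toeplitz matrix into a block
Hankel matrix, and only permutes the rows of its inverse. We therefore work with
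Hankel structure. We regard a matrix $H$ indexed by $E$ as the bilinear form
$H(f,g)=f^\tr Hg$ on $\Pc_{m,n}$. It is block Hankel if and only if
\begin{equation}\label{eq:hankel}
H(yf,g)=H(f,yg)\qquad\text{for all }f,g\in\Pc_{m,n-1}.
\end{equation}
The next two propositions are classical (see \cite{La,GH,HR}). We prove them in
the form needed later.

\begin{proposition}\label{prop:rank}
Let $R$ be an invertible matrix indexed by $E$, over any field. Then $H=R^{-1}$
satisfies \eqref{eq:hankel} if and only if $(y-y')R$ has rank at most $2m$.
\end{proposition}
\begin{proof}
Let $S_0,S_1:\Pc_{m,n}\to\Pc_{m,n+1}$ be the inclusion and the multiplication by
$y$. The matrix of $(y-y')R$ is $S_1RS_0^\tr-S_0RS_1^\tr=S\,\Omega\,S^\tr$, where
$$
S=\begin{pmatrix}S_1&S_0\end{pmatrix},\qquad
\Omega=\begin{pmatrix}0&R\\-R&0\end{pmatrix},\qquad
\Omega^{-1}=\begin{pmatrix}0&-H\\H&0\end{pmatrix}.
$$
The map $S$ is onto, and its kernel $Z=\{(f,-yf):f\in\Pc_{m,n-1}\}$ has dimension
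$m(n-1)$. Hence $\Omega S^\tr$ is injective, and it maps the kernel of
$S\,\Omega\,S^\tr$ onto
$$
\{z\in Z:\ \zeta^\tr\Omega^{-1}z=0\text{ for all }\zeta\in Z\}.
$$
As $S\,\Omega\,S^\tr$ has order $m(n+1)$, its rank is at most $2m$ if and only if
this space is all of $Z$. For $\zeta=(f,-yf)$ and $z=(g,-yg)$ we have
$\zeta^\tr\Omega^{-1}z=H(f,yg)-H(yf,g)$, which gives the result.
\end{proof}

\begin{proposition}\label{prop:quadratic}
Block Toeplitz matrices have an inversion formula of degree $2$ and size
$4m^2(n+1)$.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:rank}, the inverse $R$ of a block Hankel matrix
satisfies $(y-y')R=\sum_{j=1}^{2m}f_j\,g_j'$ with $f_j,g_j\in\Pc_{m,n+1}$. Take
the coefficients of the $f_j$ and $g_j$ as generators, and apply to this sum a
fixed linear left inverse of the multiplication by $y-y'$.
\end{proof}

For $m=1$ the size is $\Oc(n)$, so that a higher degree can gain only a constant
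factor.

\section{Bivariate case}
We now suppose that the blocks are Toeplitz as well.

\begin{problem}
Determine the least size $s_d(m,n)$ of an inversion formula of degree $d$ for the
TBT matrices $T=(t_{\alpha-\beta})_{\alpha,\beta\in E}$.
\end{problem}

\begin{theorem}\label{thm:main}
Let $\kk$ be infinite, $2\le m\le n$, $N=mn$ and $1\le d\le\log_2m$.
\begin{enumerate}
\item[(i)] We have $s_d(m,n)\ge c\,d\,m^{2/d}N$, where $c>0$ is an absolute
constant. If $m\ge784$, then
$$
s_d(m,n)\ \ge\ \frac{d\,N}{420}\Bigl(\frac{m}{28}\Bigr)^{2/d}.
$$
\item[(ii)] If $d$ is even or $m=n$, then $s_d(m,n)\le60\,d\,m^{2/d}N$.
\end{enumerate}
\end{theorem}

As before we reverse the columns, and work with the Hankel-block-Hankel (HBH)
matrices $H=(h_{\alpha+\beta})_{\alpha,\beta\in E}$. A matrix is HBH if and only
if it satisfies \eqref{eq:hankel} and the same condition in $x$. By Proposition
\ref{prop:rank}, applied to each variable, an invertible matrix $R$ is the
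inverse of an HBH matrix if and only if
\begin{equation}\label{eq:tworanks}
\operatorname{rank}\,(y-y')R\le2m
\qquad\text{and}\qquad
\operatorname{rank}\,(x-x')R\le2n.
\end{equation}
Part (i) is proved in Sections 3.1 to 3.3, and part (ii) in Section 3.4.

\subsection{Bezoutians in two variables}
We construct solutions of \eqref{eq:tworanks} directly, so that no HBH matrix has
to be inverted. Sakhnovich \cite{Sa} does this with a particular linear pencil.
We need more freedom in the choice of the matrix, and give an independent proof.
Let $\LL$ be a field containing $\kk$.

\begin{definition}
A square matrix $A(x)$ over $\LL[x]$ has \emph{weight at most $m$} if
\begin{equation}\label{eq:weight}
A(x)=A_0+\sum_i\ab_i(x)\,\bb_i(x)^\tr,
\end{equation}
where $A_0$ is constant, the vectors $\ab_i,\bb_i$ have degrees at most
$\alpha_i,\beta_i\ge0$, and $\sum_i(\alpha_i+\beta_i)\le m$.
\end{definition}

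\begin{proposition}\label{prop:bez}
Let $M=A(x)+B(y)$, where $A$ has weight at most $m$ and $B$ has weight at most
$n$, and let $\eb,\fb$ be constant vectors. There is a unique polynomial $R$ such
that
\begin{equation}\label{eq:bez}
(x-x')(y-y')\,R=
\eb^\tr\bigl[\adj(M')\,(B-B')\adj(M)-\adj(M)\,(B-B')\adj(M')\bigr]\fb .
\end{equation}
It has degree $<m$ in each of $x,x'$ and degree $<n$ in each of $y,y'$, and it
satisfies \eqref{eq:tworanks}.
\end{proposition}
We call $R$ the \emph{Bezoutian} of $(M,\eb,\fb)$, and regard it as a matrix
indexed by $E$.
\begin{proof}
Let $W$ be the right-hand side of \eqref{eq:bez}. We have
$$
\adj(M')(M-M')\adj(M)=\det(M)\adj(M')-\det(M')\adj(M)=\adj(M)(M-M')\adj(M').
$$
Since $M-M'=(A-A')+(B-B')$, replacing $B-B'$ by $A-A'$ in \eqref{eq:bez} changes
$W$ into $-W$. So $W$ is divisible by both $y-y'$ and $x-x'$, and $R$ exists.

By \eqref{eq:weight}, $M$ is the product of the matrix with columns
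$(\II,\ab_1,\ab_2,\dots)$ and the matrix with rows
$(A_0+B,\bb_1^\tr,\bb_2^\tr,\dots)$. By the Cauchy--Binet formula, each minor of
$M$ has degree at most $\sum\alpha_i+\sum\beta_i\le m$ in $x$. Thus $W$ has
degree at most $m$ in $x$ and in $x'$, and $R$ has degree $<m$ in these
variables.

For vectors $\ab(y),\bb(y)$ of degrees at most $\alpha,\beta$, write
$$
\frac{\ab\,\bb^\tr-\ab'\,\bb'^{\tr}}{y-y'}
=\frac{\ab-\ab'}{y-y'}\,\bb^\tr+\ab'\,\frac{(\bb-\bb')^\tr}{y-y'} .
$$
Expanding the first quotient in powers of $y$ and the second in powers of $y'$,
we get $\alpha+\beta$ terms of the form $\cb(y')\,\db(y)^\tr$. Hence
$(B-B')/(y-y')=\sum_{j=1}^n\cb_j'\,\db_j^\tr$. This matrix is unchanged when $y$
and $y'$ are exchanged, so it also equals $\sum_j\cb_j\,\db_j'^{\tr}$. Put
$p_j=\eb^\tr\adj(M)\,\cb_j$ and $q_j=\db_j^\tr\adj(M)\,\fb$. Then
$$
(x-x')R=\sum_{j=1}^n\,(p_j'\,q_j-p_j\,q_j'),
$$
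which has rank at most $2n$. The degree in $y,y'$ and the rank of $(y-y')R$ are
bounded in the same way, starting from the expression of $-W$ by $A-A'$.
\end{proof}

A Bezoutian may be singular, but it is always a limit of inverses, in the
following sense.

\begin{proposition}\label{prop:closure}
Let $\pi$ be a polynomial over $\LL$ in the entries of an $N\times N$ matrix. If
$\pi(H^{-1})=0$ for every invertible HBH matrix $H$ over $\kk$, then $\pi(R)=0$
for every Bezoutian $R$ over $\LL$.
\end{proposition}
\begin{proof}
As $\kk$ is infinite, $\pi(H^{-1})$ is zero as a rational function of the
$h_\alpha$. So $\pi$ also vanishes on the inverses of HBH matrices over $\LL$. By
\eqref{eq:tworanks} and Proposition \ref{prop:bez}, we get $\pi(R)\det(R)=0$ for
every Bezoutian $R$ over $\LL$.

Fix a Bezoutian, with decompositions \eqref{eq:weight} of $A$ and $B$. Let
$m_1,\dots,m_{r_1}$ be the numbers $\alpha_i+\beta_i$ for $A$, and
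$n_1,\dots,n_{r_2}$ those for $B$. After adding zero terms, we may assume that
$\sum m_i=m$ and $\sum n_j=n$. We may also assume that the order of $M$ exceeds
$r_1+r_2$, because $R$ does not change when $M$ is replaced by $M\oplus\II$ and
all vectors are padded with zeros. Keep the order and the degree bounds fixed,
and let $\eb$, $\fb$ and all coefficients in the two decompositions vary. Then
$\pi(R)$ and $\det(R)$ are polynomial functions on an affine space over the
infinite field $\LL$, and their product is zero. It suffices to find one point
where $\det(R)\ne0$.

Take $M=\II-X$, where the only nonzero entries of $X$ are on the superdiagonal,
which is
$$
(x^{m_1},\dots,x^{m_{r_1}},y^{n_1},\dots,y^{n_{r_2}},0,\dots,0).
$$
Let $\eb,\fb$ be the basis vectors of indices $1$ and $r_1+r_2+1$. Here
$\adj(M)=\II+X+X^2+\cdots$, and the sums telescope:
$$
\eb^\tr\adj(M')(B-B')\adj(M)\,\fb=-x'^m(y^n-y'^n),\quad
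\eb^\tr\adj(M)(B-B')\adj(M')\,\fb=-x^m(y^n-y'^n).
$$
Thus $R=\dfrac{x^m-x'^m}{x-x'}\cdot\dfrac{y^n-y'^n}{y-y'}$, which is a
permutation matrix.
\end{proof}

\subsection{Construction of the example}
Let $k,q$ be positive integers such that
\begin{equation}\label{eq:kq}
5k\le m,\qquad 2kq\le n,
\end{equation}
and let $r=k-1$. For $0\le a\le r$, fix a set $Y_a$ of $(a+1)q$ elements of
$\kk$, and put $\omega_a(y)=\prod_{\eta\in Y_a}(y-\eta)$.

\begin{definition}
A \emph{pattern} $\Sigma$ consists, for each $a=0,\dots,r$, of two ordered
partitions
$$
Y_a=S_{a,0}\sqcup\dots\sqcup S_{a,a}=\bar S_{a,0}\sqcup\dots\sqcup\bar S_{a,a}
$$
into parts of $q$ elements. We associate with it the polynomials
$$
\phi_{a,j}(y)=\prod_{\eta\in S_{a,j}}(y-\eta),\qquad
\psi_{a,j}(y)=\prod_{\eta\in\bar S_{a,j}}(y-\eta).
$$
\end{definition}

For $q=1$ a pattern is a list of $2k$ permutations. We are going to encode an
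arbitrary pattern in a Bezoutian over $\LL=\kk(\eps,\tau)$, where $\eps,\tau$ are
indeterminates.

\begin{notation}
We write $O(\tau)$ for an element of $\kk(y,y',\eps)(\tau)$ that vanishes at
$\tau=0$, and $O(\eps)$ for an element of $\kk(y,y')(\eps)$ that vanishes at
$\eps=0$. For $F_0\in\kk(y,y')$, we write $F\to F_0$ if $F=F_0+O(\eps)+O(\tau)$.
Thus $\tau$ is set to $0$ first, and then $\eps$.
\end{notation}

Such limits are compatible with sums and products. The order in $\tau$, or in
$\eps$, of a polynomial in $y,y'$ is the least order of its coefficients. So if
$F\in\LL[y,y']$ and $F\to F_0$, the limit holds coefficient by coefficient, and
$F(\eta,\bar\eta)\to F_0(\eta,\bar\eta)$ for all $\eta,\bar\eta\in\kk$.

We use the following matrices of order $k$, with indices $0\le i,j\le r$:
$$
Q_{ij}=\eps^{2ij}\,\phi_{i+j,\,j}(y),\qquad
P_{ji}=\eps^{2ij}\,\psi_{i+j,\,j}(y)\qquad\text{if }i+j\le r,
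$$
the other entries of $Q$ and $P$ being zero, and
$$
D=\diag(\eps^{2rj-j^2})_j,\qquad J=\diag(\tau^{-2j})_j .
$$
For $0\le a\le r$, let $\xi_a=\tau^{2a+1}$ and
$v_a=(\eps^{2ai-i^2})_i\in\LL^k$. By interpolation, there are polynomial vectors
$u(x)$ of degree $<k$ and $v(x)$ of degree $<2k$ such that
$$
u(\xi_a)=v_a,\qquad v(1/\xi_a)=v_a,\qquad v(\xi_a)=0\qquad(0\le a\le r).
$$
Consider the matrix of order $3k+2$
\begin{equation}\label{eq:M}
M=\begin{pmatrix}
1&-u(x)^\tr&0&0&0\\
0&P(y)+xJ&-yD&0&0\\
0&0&Q(y)&\II_k&-v(x)\\
0&0&-J&x\,\II_k&0\\
0&0&0&0&1
\end{pmatrix}.
\end{equation}
It is of the form $A(x)+B(y)$, where $B$ consists of the blocks $P$, $-yD$ and
$Q$. These occupy $2k$ columns of degree at most $q$, so $B$ has weight at most
$2kq\le n$. The blocks $xJ$, $x\,\II_k$, $u$ and $v$ give $A$ a weight at most
$k+k+(k-1)+(2k-1)\le m$. We denote by $R_\Sigma$ the Bezoutian of $(M,\eb,\fb)$,
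where $\eb$ is the first basis vector and $\fb$ is the last.

The parameters have separate roles. Through $J$, the values of $x$ and $x'$ select
a leading principal submatrix of $Q$ and one of $P$. The powers of $\eps$ reduce
each of these submatrices to its antidiagonal, and $D$ selects one position on
the two antidiagonals. The use of quadratic exponents for this purpose is
borrowed from Strassen's degeneration of matrix multiplication \cite{St}.

\begin{proposition}\label{prop:limit}
Let $0\le a,b\le r$ with $j_0=a+b-r\ge0$. There exists a nonzero
$\kappa_{a,b}\in\LL$, independent of $\Sigma$, such that
\begin{equation}\label{eq:limit}
\kappa_{a,b}\,R_\Sigma(1/\xi_a,\,y,\,\xi_b,\,y')\ \to\
\frac{\omega_a(y)}{\phi_{a,j_0}(y)}\cdot\frac{\omega_b(y')}{\psi_{b,j_0}(y')} .
\end{equation}
\end{proposition}
\begin{proof}
In this proof, the signs $\pm$ and the exponents written $*$ depend only on
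$a,b,k$.

\emph{Step 1: the leading submatrices.} Let $Q_a$ be the submatrix of $Q$ with
indices $0,\dots,a$, and let $\Delta=\diag(\eps^{(j-a)^2})_{0\le j\le a}$. Since
$$
2ij+(i-a)^2+(j-a)^2-a^2=(i+j-a)^2,
$$
the matrix $\hat Q=\eps^{-a^2}\Delta Q_a\Delta$ is polynomial in $\eps$. At
$\eps=0$ it is antidiagonal, with the entry $\phi_{a,j}$ in column $j$. Therefore
$Q_a$ is invertible, and
\begin{equation}\label{eq:detQ}
\det Q_a=\pm\,\eps^{*}\bigl(\omega_a(y)+O(\eps)\bigr).
\end{equation}
The first $a+1$ coordinates of $v_a$ form the vector
$\eps^{a^2}\Delta^{-1}\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\tr$, and
$Q_a^{-1}$ maps this vector to $\Delta\hat Q^{-1}\mathbf 1$. So the coordinate $j$
of $(Q_a^{-1}\oplus0)\,v_a$ is zero for $j>a$, and for $j\le a$ it is
\begin{equation}\label{eq:coord}
\eps^{(j-a)^2}\bigl(1/\phi_{a,j}(y)+O(\eps)\bigr).
\end{equation}
The matrix $P^\tr$ has the same form as $Q$. Hence \eqref{eq:detQ} and
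\eqref{eq:coord} hold for $\det P_b(y')$ and for the row
$v_b^\tr(P_b(y')^{-1}\oplus0)$, with $b,\psi,y'$ in place of $a,\phi,y$.

\emph{Step 2: selection of these submatrices.} From now on $x=1/\xi_a$ and
$x'=\xi_b$. Put
$$
\tilde P=P(y)+xJ,\quad \tilde Q=Q(y)+J/x,\quad
\tilde P'=P(y')+x'J,\quad \tilde Q'=Q(y')+J/x'.
$$
We have $\tilde Q=Q+\diag(\tau^{2(a-j)+1})_j$. Let $\Lambda$ be the diagonal
matrix with entries $1$ for $j\le a$ and $\tau^{2(j-a)-1}$ for $j>a$. Then
$$
\Lambda\tilde Q=\begin{pmatrix}Q_a&Q_{12}\\0&\II\end{pmatrix}+O(\tau),\qquad
\Lambda=\begin{pmatrix}\II&0\\0&0\end{pmatrix}+O(\tau),
$$
where $Q_{12}$ is the upper right block of $Q$. It follows that $\tilde Q$ is
invertible, with
$$
\tilde Q^{-1}=(\Lambda\tilde Q)^{-1}\Lambda=(Q_a^{-1}\oplus0)+O(\tau),\qquad
\det\tilde Q=\tau^*\bigl(\det Q_a+O(\tau)\bigr).
$$
In the same way,
$$
\tilde P'^{-1}=(P_b(y')^{-1}\oplus0)+O(\tau),\qquad
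\det\tilde P'=\tau^*\bigl(\det P_b(y')+O(\tau)\bigr).
$$
On the other hand, all diagonal entries of $xJ$ and of $J/x'$ are negative powers
of $\tau$. So $\tilde P$ and $\tilde Q'$ are invertible, their determinants are of
the form $\tau^*(1+O(\tau))$, and
\begin{equation}\label{eq:small}
\tilde P^{-1}=O(\tau),\qquad\tilde Q'^{-1}=O(\tau).
\end{equation}

\emph{Step 3: the Bezoutian.} Eliminating the block $x\,\II_k$ in \eqref{eq:M}
gives $\det M=x^k\det\tilde P\,\det\tilde Q$, and likewise for $M'$. Both matrices
are therefore invertible. The same elimination gives the second and third blocks
of the column $z=M^{-1}\fb$ and of the row $w'=\eb^\tr M'^{-1}$:
$$
z_3=\tilde Q^{-1}v_a,\qquad z_2=y\,\tilde P^{-1}Dz_3,\qquad
w_2'=v_b^\tr\tilde P'^{-1},\qquad w_3'=y'\,w_2'D\,\tilde Q'^{-1}.
$$
Since $v(x')=0$, the second and third blocks of $M'^{-1}\fb$ are zero. So
$(B-B')M'^{-1}\fb=0$, and the second term of \eqref{eq:bez} vanishes. The first
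term is $\det M\det M'$ times
$$
w_2'(P-P')z_2-(y-y')\,w_2'Dz_3+w_3'(Q-Q')z_3 .
$$
By Step 2, $z_3$ and $w_2'$ have no pole at $\tau=0$, so \eqref{eq:small} gives
$z_2=O(\tau)$ and $w_3'=O(\tau)$. Dividing by $y-y'$, we obtain
$$
(x-x')R_\Sigma=-\tau^*\Bigl(\det Q_a(y)\,\det P_b(y')\,\Gamma+O(\tau)\Bigr),\qquad
\Gamma=v_b^\tr(P_b(y')^{-1}\oplus0)\,D\,(Q_a(y)^{-1}\oplus0)\,v_a .
$$

\emph{Step 4: selection of one term.} By \eqref{eq:coord},
$$
\Gamma=\sum_{j=0}^{\min(a,b)}\eps^{(j-a)^2+(j-b)^2+2rj-j^2}
\Bigl(\frac1{\phi_{a,j}(y)\,\psi_{b,j}(y')}+O(\eps)\Bigr).
$$
The exponent equals $(j-j_0)^2+a^2+b^2-j_0^2$. As $a,b\le r$, we have
$0\le j_0\le\min(a,b)$, so the term $j=j_0$ is present and is the only one of
least order. Together with \eqref{eq:detQ}, this proves \eqref{eq:limit} with
$\kappa_{a,b}=\pm(x-x')\,\tau^*\eps^*$.
\end{proof}

\subsection{Interpolation and the lower bound}
We now construct polynomials of low degree that separate the matrices
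$R_\Sigma$. Let
$$
\nu=q\,k(k+1)/2 .
$$

\begin{proposition}\label{prop:separate}
There are polynomials $\pi_\Sigma$ over $\LL$ in the entries of an $N\times N$
matrix, of degree $\nu$ and indexed by the patterns, such that the square matrix
$\bigl(\pi_\Sigma(R_\Xi)\bigr)_{\Sigma,\Xi}$ is invertible. The number of patterns
is at least $\bigl((k+1)/(2\mathrm e)\bigr)^{2\nu}$.
\end{proposition}
\begin{proof}
Number the elements of the parts of $\Sigma$ as
$S_{a,j}=\{\eta_{a,j,l}\}_{1\le l\le q}$ and
$\bar S_{b,j}=\{\bar\eta_{b,j,l}\}_{1\le l\le q}$. Define
$$
\pi_\Sigma(R)=\prod_{\substack{0\le a,b\le r\\ j=a+b-r\ge0}}\ \prod_{l=1}^q\
\kappa_{a,b}\,R(1/\xi_a,\ \eta_{a,j,l},\ \xi_b,\ \bar\eta_{b,j,l}).
$$
There are $k(k+1)/2$ pairs $(a,b)$, so this is a product of $\nu$ linear forms in
the entries of $R$.

At a point of $Y_a\times Y_b$, the polynomial on the right of \eqref{eq:limit} is
nonzero if and only if the point lies in $S_{a,j_0}\times\bar S_{b,j_0}$. Apply
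this to a pattern $\Xi$. We see that $\pi_\Sigma(R_\Xi)$ has a limit in $\kk$, and
that the limit is nonzero if and only if, for every pair $(a,b)$ in the product,
the parts $S_{a,j}$ and $\bar S_{b,j}$ of $\Sigma$ are contained in, hence equal
to, the corresponding parts of $\Xi$. Every index $(a,j)$ with $0\le j\le a\le r$
occurs, namely for $b=r-a+j$, and so does every index $(b,j)$. The limit is
therefore nonzero exactly when $\Sigma=\Xi$. Thus the determinant of
$(\pi_\Sigma(R_\Xi))$ has a nonzero limit, and is nonzero.

A set of $iq$ elements has at least $(i!)^q$ ordered partitions into $i$ parts of
size $q$: cut it into $q$ fixed groups of $i$ elements, and distribute each group
bijectively among the parts. So there are at least $\prod_{i=1}^k(i!)^{2q}$
patterns. We conclude with $i!\ge(i/\mathrm e)^i$ and with the inequality
$\sum_{i=1}^ki\ln i\ge\frac{k(k+1)}2\ln\frac{k+1}2$, which follows from the
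convexity of $x\ln x$.
\end{proof}

It remains to apply the dimension count of \cite{SS,Ra}.

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Let $\Phi$ be an inversion formula of degree $d$ and size $s$ for HBH matrices.
Since $\kk$ is infinite, the Zariski closure of the set of their inverses has
dimension $(2m-1)(2n-1)$, so $s\ge N$. For $m<784$ the factor $d\,m^{2/d}$ is
bounded, and this is enough. It thus suffices to prove the explicit bound for
$m\ge784$.

Take $k=\lfloor m/5\rfloor$ and $q=\lfloor n/(2k)\rfloor$, which satisfy
\eqref{eq:kq}. As $n/(2k)\ge2$, we have $q\ge n/(3k)$. As $k+1>m/5$, we get
$\nu\ge N/30$ and $(k+1)/(2\mathrm e)\ge m/28$.

The polynomials $\pi_\Sigma\circ\Phi$ are linearly independent over $\LL$. Indeed,
suppose that $\pi=\sum c_\Sigma\pi_\Sigma$ satisfies $\pi\circ\Phi=0$. Then $\pi$
vanishes on the inverses of all HBH matrices over $\kk$. By Proposition
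\ref{prop:closure} it vanishes on every $R_\Xi$, and by Proposition
\ref{prop:separate} all the $c_\Sigma$ are zero. These polynomials have $s$
variables and degree at most $d\nu$, so
\begin{equation}\label{eq:count}
\binom{s+d\nu}{d\nu}\ \ge\ \Bigl(\frac m{28}\Bigr)^{2\nu}.
\end{equation}
Put $\sigma=s/(d\nu)$ and $\chi(\sigma)=(1+\sigma)(1+1/\sigma)^\sigma$. The
inequality $\binom{i+j}{i}\le(i+j)^{i+j}/(i^ij^j)$ bounds the left-hand side of
\eqref{eq:count} by $\chi(\sigma)^{d\nu}$. Using $m\ge28^2$ and $d\le\log_2m$, we
find
$$
\chi(\sigma)\ \ge\ (m/28)^{2/d}\ \ge\ m^{1/d}\ \ge\ 2 .
$$
The function $\chi$ is increasing and $\chi(1/4)=\frac54\,5^{1/4}<2$. Hence
$\sigma>1/4$, and then $\chi(\sigma)\le\mathrm e\,(1+\sigma)\le14\,\sigma$. Finally
$$
s=\sigma d\nu\ \ge\ \frac1{14}\Bigl(\frac m{28}\Bigr)^{2/d}\,\frac{dN}{30}.\qedhere
$$
\end{proof}

\begin{remark}
The obstruction is not caused by exceptional matrices. Let $m\ge784$ and
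$d\le\log_2m$, and let $\Phi$ be any polynomial map of degree $d$ whose number of
variables is below the explicit bound. Then \eqref{eq:count} fails, so some
nontrivial combination $\pi$ of the $\pi_\Sigma$ satisfies $\pi\circ\Phi=0$, while
$\pi(H^{-1})$ is a nonzero rational function of $H$. Expanding the coefficients of
$\pi$ in a basis of $\LL$ over $\kk$, we find a polynomial over $\kk$ with the same
two properties. Over $\mathbb R$ or $\mathbb C$, it follows that for almost every
$H$ the inverse is not even a limit of values of $\Phi$.
\end{remark}

\subsection{Generators and reduction}
We turn to the upper bound. Fix an invertible HBH matrix $H$, and let $R=H^{-1}$.
Let $\lambda$ be the linear form on $\Pc_{2m-1,2n-1}$ such that
$H(f,g)=\lambda(fg)$, and define
$$
U=\{f\in\Pc_{m,n+1}:\ \lambda(fg)=0\text{ for all }g\in\Pc_{m,n-1}\}.
$$
For $m=1$, up to a reversal of the coefficients, this is the space spanned by the
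first coordinates of the two generating syzygies of \cite{KMS}.

If $\lambda$ acts on the variables $x,y$, the identity $HR=\II$ reads
$\lambda(gR)=g'$ for $g\in\Pc_{m,n}$. For $g\in\Pc_{m,n-1}$ we deduce
$\lambda\bigl(g\,(y-y')R\bigr)=y'g'-y'g'=0$. So the columns of $(y-y')R$ belong to
$U$. As $R$ is symmetric, so do its rows. Consequently, if the entries of a column
vector $F_0$ span $U$, there is a constant matrix $C$ such that
\begin{equation}\label{eq:FCF}
(y-y')R=F_0^\tr\,C\,F_0' .
\end{equation}
The vector $F_0$ has about $m^2n$ coefficients. We shall compress it, using the
fact that the elements of $U$ have many syzygies. For a space $\Pc$ of polynomials,
$U\Pc$ denotes the span of the products $fp$ with $f\in U$ and $p\in\Pc$.

\begin{proposition}\label{prop:growth}
For $1\le k\le m$ and $1\le l\le n$, we have
$\dim(U\Pc_{k,l})\le2ml+2n(k-1)$. In particular $\dim U\le2m$.
\end{proposition}
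\begin{proof}
The space $U\Pc_{k,l}$ lies in $\Pc_{m+k-1,n+l}$. Since
$\Pc_{k,l}\,\Pc_{m-k+1,n-l}\subset\Pc_{m,n-1}$, its elements $f$ satisfy
$\lambda(fg)=0$ for all $g\in\Pc_{m-k+1,n-l}$. These $(m-k+1)(n-l)$ linear
conditions are defined on all of $\Pc_{m+k-1,n+l}$. They are independent, since
the invertibility of $H$ makes them independent on the subspace $\Pc_{m,n}$. The
dimension is thus at most $(m+k-1)(n+l)-(m-k+1)(n-l)=2ml+2n(k-1)$.
\end{proof}

The next statement is a linear analogue of Ruzsa's covering lemma \cite{Ru}. Its
proof is the maximal rank argument of Flanders \cite{Fl}.

\begin{proposition}\label{prop:cover}
Let $\Pc$ be a finite-dimensional space of polynomials, and let $\rho$ be an
integer such that $\rho\dim\Pc>\dim(U\Pc)$. There exist $f_1,\dots,f_\rho\in U$ and
a nonzero $\delta\in\Pc$ such that
$$
\delta\,U\subset f_1\Pc+\dots+f_\rho\Pc .
$$
\end{proposition}
\begin{proof}
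For $F=(f_1,\dots,f_\rho)\in U^\rho$, let $L_F:\Pc^\rho\to U\Pc$ be the map
$p\mapsto\sum f_ip_i$. Choose $F$ so that the rank $\ell$ of $L_F$ is maximal, and
let $L_F(p^{(1)}),\dots,L_F(p^{(\ell)})$ be a basis of the image. By the hypothesis
on $\rho$, the kernel of $L_F$ contains a nonzero syzygy $p$. Let $\delta=p_i$ be a
nonzero coordinate of it.

Let $g\in U$. For $\theta\in\kk$, let $F_\theta$ be obtained from $F$ by adding
$\theta g$ to $f_i$, so that $L_{F_\theta}(p)=\theta\,\delta g$. Suppose that
$\delta g$ is not in the image of $L_F$. Then the vectors
$L_{F_\theta}(p^{(1)}),\dots,L_{F_\theta}(p^{(\ell)}),\delta g$ are independent for
$\theta=0$, hence for some $\theta\ne0$, because $\kk$ is infinite. For this
$\theta$ the rank of $L_{F_\theta}$ exceeds $\ell$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
For $d=1$ and $m=n$, the $N^2=m^2N$ entries of the inverse are suitable
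generators. For $d=2$ we use Proposition \ref{prop:quadratic}. Let now $d\ge3$,
and write $d=2h+2$ or $d=2h+1$, with $h\ge1$. Put $\mu=m^{2/d}$, so that
$\mu\ge4$, and for $0\le i\le h$ put
$$
k_i=\lceil m\,\mu^{i-h-1}\rceil,\qquad
l_i=\lceil k_in/m\rceil,\qquad
\rho_i=\lceil4m/k_i\rceil .
$$
The number $m\mu^{-h-1}$ equals $1$ for even $d$ and $\mu^{-1/2}$ for odd $d$. So
$k_0=1$, and $k_i\le2m\mu^{i-h-1}$ for $i\ge1$. We deduce
\begin{equation}\label{eq:sizes}
\frac{k_i}{k_{i-1}}\le2\mu,\qquad\sum_{i=1}^hk_i\le m,\qquad
l_i\le\min\Bigl(n,\frac{2k_in}m\Bigr),\qquad
\rho_i\le\frac{5m}{k_i},\qquad\rho_h\le5\mu .
\end{equation}

\emph{A chain of relations.} Let $F_0$ be a vector of $\rho_0=4m$ polynomials that
span $U$. Since $nk_i\le ml_i$, Proposition \ref{prop:growth} gives
$\dim(U\Pc_{k_i,l_i})<4ml_i\le\rho_ik_il_i$. By Proposition \ref{prop:cover}, for
$i=1,\dots,h$ there exist a vector $F_i\in U^{\rho_i}$, a nonzero
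$\delta_i\in\Pc_{k_i,l_i}$ and a $\rho_{i-1}\times\rho_i$ matrix $V_i$ with entries
in $\Pc_{k_i,l_i}$, such that $\delta_iF_{i-1}=V_iF_i$. With
$\delta=\delta_1\cdots\delta_h$, we get
\begin{equation}\label{eq:chain}
\delta\,F_0=V_1\cdots V_h\,F_h .
\end{equation}
By \eqref{eq:sizes}, the number of coefficients of $V_i$ is
$$
\rho_{i-1}\,\rho_i\,k_il_i\ \le\ 50\,N\,k_i/k_{i-1}\ \le\ 100\,\mu N .
$$

\emph{Removal of the denominator.} We substitute $y=x^m$ and $y'=x'^m$. This
substitution is injective on the polynomials of degree $<m$ in $x$ and $x'$. In
particular each $\delta_i$ becomes a nonzero polynomial of degree
$<ml_i\le2nk_i$, so $\delta$ becomes a nonzero polynomial of degree $<2N$. The
entries of $F_0$ now have degree $<m(n+1)\le2N$. Expand $F_h/\delta$ in Laurent
series at $x=0$, and let $G$ be the sum of its terms of exponent $<2N$. All
exponents of $G$ lie in $[-2N,2N)$, so $G$ is described by
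$4N\rho_h\le20\,\mu N$ coefficients. As the $V_i$ are polynomial,
\eqref{eq:chain} shows that the entries of $V_1\cdots V_hG-F_0$ belong to
$x^{2N}\kk[x]$. By \eqref{eq:FCF}, the image of $(y-y')R$ under the substitution is
therefore the sum of the terms of
\begin{equation}\label{eq:product}
G^\tr\,V_h^\tr\cdots V_2^\tr\,\bigl(V_1^\tr\,C\,V_1'\bigr)\,V_2'\cdots V_h'\,G'
\end{equation}
whose exponents in $x$ and $x'$ lie in $[0,m(n+1))$. Extracting these terms,
undoing the substitution and applying a left inverse of the multiplication by
$y-y'$ are linear operations that do not depend on $H$. So $R$ is a fixed linear
function of \eqref{eq:product}.

\emph{Choice of the generators.} If $d=2h+2$, we take the coefficients of
$G,V_1,\dots,V_h$ and of $CV_1$. The expression \eqref{eq:product} has degree
$2h+2$ in them, and their number is at most
$\bigl(20+100(h+1)\bigr)\mu N\le60\,d\mu N$.

If $d=2h+1$ and $m=n$, we take the coefficients of $G,V_2,\dots,V_h$ and of the
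middle factor $V_1^\tr CV_1'$. The expression \eqref{eq:product} has degree $2h+1$
in them. Here $l_1=k_1\le2\mu^{1/2}$, so the middle factor has
$(\rho_1k_1l_1)^2\le100\,\mu N$ coefficients. The total is at most
$(20+100h)\,\mu N\le60\,d\mu N$.
\end{proof}

\subsection{Consequences for the resolution of $T\,u=g$}
Consider a straight-line program, fixed for given $m,n$, that computes $T^{-1}g$
from $g$ for every invertible TBT matrix $T$. Its operations are linear
combinations with fixed coefficients, and multiplications by precomputed scalars
that depend on $T$ in an arbitrary way. We say that it has \emph{$d$ rounds} if
each path from an input to an output meets at most $d$ multiplications of the
second kind.

A product by a precomputed polynomial or polynomial matrix, performed by
evaluation and interpolation, takes one round. The univariate division of
\cite{KMS} takes two rounds, one for the quotient and one for the remainder, once
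the truncated inverse of the reversed divisor has been precomputed.

\begin{corollary}
Let $m,n,d$ and $c$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] A program with $d$ rounds performs at least $c\,d\,m^{2/d}N$
multiplications by precomputed scalars.
\item[(b)] If the inverse of every invertible TBT matrix is a sum of $p$ products
of $d$ TBT matrices of the same format, then $p\ge c\,m^{2/d}/4$.
\end{enumerate}
Moreover, for $m=n$, programs with $N(\log N)^{\Oc(1)}$ operations need
$\Omega(\log N/\log\log N)$ rounds.
\end{corollary}
\begin{proof}
For (a), replace the precomputed scalars by indeterminates. The matrix of the
linear map computed by the program is then an inversion formula of degree $d$. For
(b), the entries of the factors are the generators of a formula of degree $d$ and
size at most $4pdN$. For the last statement, let $d$ be the number of rounds.
Either $d>\log_2m=\frac12\log_2N$, or (a) gives $N^{1/d}\le(\log N)^{\Oc(1)}$.
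\end{proof}

\section{Conclusions}
For one Toeplitz level, an inversion formula can have degree two and linear size
at the same time. For two levels these requirements conflict. Over an infinite
field and for $d\le\log_2m$, we have shown that degree $d$ requires
$\Omega(d\,m^{2/d}N)$ generators, and that this order is exact when $d$ is even or
$m=n$. Syzygies do give a substantial compression of the inverse, but the
two-round division of \cite{KMS} has no quasi-linear counterpart with boundedly
many rounds when $m=n$.

Our upper bound concerns the number of generators, and not the cost of computing
them or of applying the formula. Our lower bound does not exclude a quasi-linear
solver whose number of rounds grows with $N$. We have not determined $s_d(m,n)$ for
$d>\log_2m$, nor for odd $d$ when $n$ is much larger than $m$.

\begin{thebibliography}{99}

\bibitem{Fl} H.~Flanders, On spaces of linear transformations with bounded rank,
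\emph{J. London Math. Soc.} 37 (1962), 10--16.

\bibitem{GH} I.~Gohberg and G.~Heinig, Inversion of finite Toeplitz matrices
consisting of elements of a noncommutative algebra (in Russian), \emph{Rev.
Roumaine Math. Pures Appl.} 19 (1974), 623--663.

\bibitem{GS} I.~Gohberg and A.~Semencul, On the inversion of finite Toeplitz
matrices and their continuous analogues (in Russian), \emph{Mat. Issled.} 7
(1972), no.~2.

\bibitem{HR} G.~Heinig and K.~Rost, \emph{Algebraic Methods for Toeplitz-like
Matrices and Operators}, Birkh\"auser, Basel, 1984.

\bibitem{HL} J.~van der Hoeven and R.~Larrieu, Fast reduction of bivariate
polynomials with respect to sufficiently regular Gr\"obner bases, in \emph{Proc.
ISSAC 2018}, 199--206.

\bibitem{KMS} H.~Khalil, B.~Mourrain and M.~Schatzman, Toeplitz and
Toeplitz-block-Toeplitz matrices and their correlation with syzygies of
polynomials, arXiv:0903.1244, 2009.

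\bibitem{KMS2} H.~Khalil, B.~Mourrain and M.~Schatzman, Superfast solution of
Toeplitz systems based on syzygy reduction, arXiv:1301.5798, 2013.

\bibitem{KW} S.~Koyuncu and H.~J.~Woerdeman, The inverse of nonsymmetric two-level
Toeplitz operator matrices, \emph{Linear Algebra Appl.} 437 (2012), 2142--2158.

\bibitem{KV} M.~Kumar and B.~L.~Volk, Lower bounds for matrix factorization,
arXiv:1904.01182, 2019.

\bibitem{La} F.~I.~Lander, The Bezoutian and the inversion of Hankel and Toeplitz
matrices (in Russian), \emph{Mat. Issled.} 9 (1974), 69--87.

\bibitem{NRS} V.~Neiger, J.~Rosenkilde and G.~Solomatov, Generic bivariate
multi-point evaluation, interpolation and modular composition with
precomputation, in \emph{Proc. ISSAC 2020}; arXiv:2003.12468.

\bibitem{Ra} R.~Raz, Elusive functions and lower bounds for arithmetic circuits,
\emph{Theory of Computing} 6 (2010), 135--177.

\bibitem{Ru} I.~Z.~Ruzsa, An analog of Freiman's theorem in groups,
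\emph{Ast\'erisque} 258 (1999), 323--326.

\bibitem{Sa} A.~Sakhnovich, On the structure of the inverse to Toeplitz-block
Toeplitz matrices and of the corresponding polynomial reflection coefficients,
\emph{Trans. Amer. Math. Soc.} 372 (2019), 5547--5570; see also arXiv:1704.02267.

\bibitem{SS} V.~Shoup and R.~Smolensky, Lower bounds for polynomial evaluation and
interpolation problems, \emph{Comput. Complexity} 6 (1996/97), 301--311.

\bibitem{St} V.~Strassen, Relative bilinear complexity and matrix multiplication,
\emph{J. Reine Angew. Math.} 375/376 (1987), 406--443.

\bibitem{WK} M.~Wax and T.~Kailath, Efficient inversion of Toeplitz-block Toeplitz
matrix, \emph{IEEE Trans. Acoust. Speech Signal Process.} 31 (1983), 1218--1221.

\end{thebibliography}
\end{document}
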